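# The depth of the environment as seen by an Optimal Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-system that solves an optimisation problem together with a random environment is expected to follow a Gibbs distribution. For the exponentially distributed energies of Optimal Learning Machines (OLM), it has been argued that this distribution does not change when further variables are added to the environment. We ask what the sub-system can tell about these variables. For an environment of $k$ nested layers, with independent exponential energies of equal mean, we prove that the optimum follows the Gibbs distribution multiplied by a Gončarov polynomial of the coding cost. The error in total variation is $O((1+n/m)\log m/m)$, where $n$ and $m$ are the numbers of spins in the sub-system and in the smallest layer. This bound is uniform in $k$ and in the landscape of the sub-system. With two or more layers of size proportional to $n$, the Gibbs distribution survives if and only if the coding cost per spin concentrates. For OLM this is the case at every fixed coupling except the one that gives Zipf's law. There the entropy changes by an extensive amount, and the limiting rank–frequency curve determines the number of layers and the relative size of each layer but the last. No other continuous distribution of energies avoids this effect. If one layer of $n$ spins yields a Gibbs distribution uniformly over all sub-systems, at whatever temperature, then the energies have an exponential tail up to a slowly varying factor, and any fixed number of extensive layers produces the same polynomial.

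## 1 Introduction

The environment of a cell, or of a learning machine, can be described at many levels of detail. Behind the variables that act on the system directly there are others that act on those, and so on. It is natural to ask how much of this structure is visible in the statistics of the system itself.

The question has a precise form in the model of Refs. [1, 2], where a sub-system and its environment jointly maximise a random objective function. An argument from Extreme Value Theory gives a Gibbs distribution for the state of the sub-system, at a temperature that generally depends on the size of the environment. Marsili [1] observed that this dependence disappears when the energies are exponentially distributed. This is the density of states of Optimal Learning Machines (OLM) [3], which obey Zipf's law at a critical coupling $\Delta=1$. Ref. [1] also argues that the same Gibbs distribution is recovered when a second exponential layer of variables is placed behind the first. Independence of the environment's size is among the properties of OLM reviewed in Ref. [4], and layered systems with each layer at its critical point have been proposed as a model of deep learning [5].

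Here we solve the layered problem, for any number of large layers and for an arbitrary sub-system. When the sizes of all layers are proportional to that of the sub-system, we find that the invariance argued in Ref. [1] holds for every fixed $\Delta\neq1$ and fails at $\Delta=1$. At this point Zipf's law is multiplied by a polynomial in the logarithm of the rank. Its degree counts the layers, and the zeros of its derivatives give their sizes.

The layered environment is a Generalised Random Energy Model (GREM) [6] at zero temperature. Non-Gaussian random energy models were studied in Ref. [7], and the free energy of non-Gaussian GREMs in Ref. [8]. The factor that we compute is of order one, so the free energy per spin does not detect it. Finer results on extremes are known for Gaussian energies, with a fixed [9] or a growing [10] number of levels, and for branching random walks [11]. From these works we take the idea that the optimal path must stay below a barrier. The fact that sums of variables with exponential tails acquire power-law prefactors is also classical [12]. The polynomials that appear below are known in combinatorics [13, 14]. What is new, to our knowledge, is the distribution of the optimum with an error that is uniform in the depth, its inversion, and the proof that the effect cannot be removed by changing the distribution of the energies.

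Section 2 defines the problem and states its solution. Section 3 draws the consequences in the thermodynamic limit, and Section 4 deals with general distributions. We close with a discussion. All proofs are given in the appendices.

## 2 An ensemble of layered optimisation problems

The sub-system has states $s\in\{\pm1\}^n$ and an arbitrary landscape $\mathbf u=(u_s)$. The environment has $k$ layers, with states $t_j\in\{\pm1\}^{m_j}$. The whole system maximises

$$
U(s,t_1,\ldots,t_k)=u_s+v^{(1)}_{t_1|s}+v^{(2)}_{t_2|s,t_1}+\cdots+v^{(k)}_{t_k|s,t_1,\ldots,t_{k-1}}. \tag{1}
$$

All the variables $v$ are independent. Until Section 4 they have the distribution $\mathbb P\{v>x\}=e^{-x}$, $x\geq0$. This is the case $\gamma=1$ of the stretched exponential family $e^{-x^\gamma}$ of Ref. [1]. We write

$$
m=\min_j m_j,\qquad \tilde n=n\log2,\qquad \ell_j=m_j\log2,\qquad \ell=m\log 2 .
$$

Let $s^*$ be the state of the sub-system at the maximum, and let $p(s)=\mathbb P\{s^*=s\}$ at fixed $\mathbf u$. The Gibbs distribution and the corresponding *coding cost* are

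$$
p_0(s)=\frac{e^{u_s}}{\sum_{s'}e^{u_{s'}}},\qquad c_s=-\log p_0(s).
$$

Averages over $p_0$ are denoted by $\langle\cdot\rangle_0$, and $\|\cdot\|$ is the total variation distance.

### 2.1 The distribution of the optimum

Define polynomials by

$$
Q_k(x)=1,\qquad Q_j(x)=\int_0^{x+\ell_j}Q_{j+1}(y)\,dy\quad(j<k), \tag{2}
$$

and set $Q=Q_1$. For two layers $Q(x)=x+\ell_1$, and for three layers $Q(x)=\frac12(x+\ell_1)(x+\ell_1+2\ell_2)$. For $k$ equal layers, induction gives the Abel polynomial

$$
Q(x)=\frac{(x+\ell)(x+k\ell)^{k-2}}{(k-1)!}. \tag{3}
$$

In general $Q$ has degree $k-1$, and for $j<k$ its $(j-1)$th derivative vanishes at $-(\ell_1+\cdots+\ell_j)$. Up to normalisation, it is the Gončarov polynomial with these nodes [14].

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,k\geq1$, all layer sizes $m_1,\ldots,m_k\geq2$ and all landscapes $\mathbf u$,*

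$$
\|p-p_Q\|\leq C\left(1+\frac nm\right)\frac{\log m}{m},
\qquad\text{where}\quad
p_Q(s)=p_0(s)\,\frac{Q(c_s)}{\langle Q(c)\rangle_0}. \tag{4}
$$

The error vanishes as soon as $m\gg\sqrt{n\log n}$, however many layers there are. For $k=1$ we recover the Gibbs distribution.

The reason why the usual argument misses the factor $Q$ is simple. That argument replaces the contribution $V_s=\max_{t_1,\ldots,t_k}(U-u_s)$ of the environment by a Gumbel variable, which is accurate for fluctuations of order one. But a state of cost $c_s$ becomes the optimum when $V_s$ exceeds its typical value by about $c_s$, and this can be of order $n$. Appendix B shows that at such a distance $x$ the tail of $V_s$ is described by $Q(x)e^{-x}$.

## 3 The thermodynamic limit

Fix relative sizes $\mu_1,\mu_2,\ldots$ with $\inf_j\mu_j>0$. By the *thermodynamic limit* we mean $n\to\infty$ with $m_j/(n\mu_j)\to1$ uniformly in $j\leq k$. The depth $k$ is either fixed or diverges at an arbitrary rate, in which case we write $k=\infty$. Appendix A shows that the limit

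$$
\Phi(\rho)=\lim_{n\to\infty}\frac{Q(\tilde n\rho)}{Q(0)},\qquad\rho\geq0, \tag{5}
$$

exists. It is a polynomial of degree $k-1$ for finite $k$, and it extends to a non-polynomial entire function for $k=\infty$.

Suppose that the distribution of $c_s/\tilde n$ under $p_0$ converges to a measure $\pi$. This always holds along a subsequence, and $\pi$ is supported in $[0,1]$. Let $H[s]=-\sum_sp(s)\log p(s)$.

**Theorem 2.** *In the thermodynamic limit the following hold.*

*(a) The distribution of $c_{s^*}/\tilde n$ converges to*

$$
\pi^*(d\rho)=\frac{\Phi(\rho)\,\pi(d\rho)}{\int\Phi\,d\pi}.
$$

*Moreover $H[s]/\tilde n\to\int\rho\,\pi^*(d\rho)$ and $\|p-p_0\|\to\|\pi^*-\pi\|$.*

*(b) For $2\leq k\leq\infty$, we have $\|p-p_0\|\to0$ if and only if $\pi$ is a point mass. Otherwise $H[s]$ exceeds the entropy of $p_0$ by an amount proportional to $n$.*

*(c) If the support of $\pi$ is infinite, then $\pi$ and $\pi^*$ determine $\Phi$, the depth $k$, and every $\mu_j$ with $j<k$. Explicitly,*

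$$
\mu_1+\cdots+\mu_j=-\max\{\rho\in\mathbb R:\ \Phi^{(j-1)}(\rho)=0\}. \tag{6}
$$

So a sub-system is insensitive to the addition of a layer precisely when its Gibbs distribution has the Asymptotic Equipartition Property. The size of the last layer never enters $\Phi$, in agreement with the result of Ref. [1] for $k=1$.

### 3.1 Optimal Learning Machines

An OLM with coupling $\Delta$ has $2^ne^{-u/\Delta}$ states above the level $u$. The state of rank $r$ therefore has $u=\Delta\log(2^n/r)$, and

$$
p_0(r)\propto r^{-\Delta},\qquad c_r=\Delta\log r+\log\sum_{r'\leq 2^n}(r')^{-\Delta}.
$$

For fixed $\Delta<1$ the measure $\pi$ is a point mass at $1$, and for fixed $\Delta>1$ it is a point mass at $0$. In both phases Theorem 2 confirms the Gibbs distribution, at any depth.

In the critical window $(\Delta-1)\tilde n\to\chi\in\mathbb R$, instead, $c_r=\log r+O(\log n)$. Comparing sums with integrals gives $\pi(d\rho)\propto e^{-\chi\rho}d\rho$ on $[0,1]$. Hence the rank $r^*$ of the optimum is such that $\log r^*/\tilde n$ has a limiting density proportional to $e^{-\chi\rho}\Phi(\rho)$, and part (c) applies. At $\Delta=1$, up to a vanishing error in total variation,

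$$
p(r)\propto\frac1r\,\Phi\!\left(\frac{\log r}{\tilde n}\right). \tag{7}
$$

Three examples at $\Delta=1$ show the size of the effect. The Gibbs value of $H[s]/\tilde n$ is $1/2$.

*Two layers.* This is the case considered in the final section of Ref. [1]. Here $\Phi(\rho)=1+\rho/\mu_1$, and

$$
\frac{H[s]}{\tilde n}\to\frac12+\frac{1}{6+12\mu_1}.
$$

Adding the second layer makes the size of the first one visible.

*Fixed total size.* Divide $\mu n$ spins into a fixed number $k$ of equal layers. Eq. (3) gives

$$
\mathbb P\{\log r^*\leq\rho\tilde n\}\to\rho\left(\frac{\rho+\mu}{1+\mu}\right)^{k-1},\qquad 0\leq\rho\leq1 .
$$

As $k$ increases, the limit of $H[s]/\tilde n$ grows from $1/2$ towards $1$. Refining the description, without adding a single spin, drives the entropy of the critical machine to that of the disordered phase.

*Infinite depth.* For $k=\infty$ and $\mu_j=\mu$ for all $j$, we get $\Phi(\rho)=(1+\rho/\mu)e^{\rho/\mu}$, and

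$$
\frac{H[s]}{\tilde n}\to1-\mu+\mu^2\left(1-e^{-1/\mu}\right).
$$

### 3.2 How the energy is shared among the layers

Eq. (2) shows that, for $x\geq0$, $Q(x)$ is the volume of the Pitman–Stanley polytope [13]

$$
\{y\in\mathbb R_+^{k-1}:\ y_1+\cdots+y_j\leq x+\ell_1+\cdots+\ell_j\ \text{ for all } j<k\}.
$$

The points of this polytope describe the ways in which the environment can promote a state of cost $x$. Let $v_*^{(j)}$ be the $j$th environmental term of Eq. (1) at the optimum.

**Proposition 3.** *In the setting of Theorem 2 with fixed $k\geq2$, the vector $(c_{s^*},v_*^{(1)},\ldots,v_*^{(k-1)})/\tilde n$ converges in distribution to $(\rho,y)$. Here $\rho$ has distribution $\pi^*$ and, given $\rho$, the vector $y$ is uniform on*

$$
\{y\in\mathbb R_+^{k-1}:\ y_1+\cdots+y_j\leq\rho+\mu_1+\cdots+\mu_j\ \text{ for all } j<k\}.
$$

The energy that the optimum collects in each of these layers is thus not self-averaging. A state of higher cost can be promoted in more ways, which explains why $Q$ increases.

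## 4 Other distributions of the energies

One may hope to restore the invariance by a better choice of the distribution of the variables $v$. Let them now have an arbitrary continuous distribution function $F$. Recall that a positive function $A$ is *slowly varying* if $A(ax)/A(x)\to1$ as $x\to\infty$, for every $a>0$.

**Theorem 4.** *(a) Take $k=1$ and $m_1=n\to\infty$. There are inverse temperatures $\beta_n>0$ such that*

$$
\sup_{\mathbf u}\left\|p-\frac{e^{\beta_nu}}{\sum_se^{\beta_nu_s}}\right\|\to0 \tag{8}
$$

*if and only if $1-F(x)=e^{-\beta x}A(x)$ for some $\beta>0$ and some slowly varying $A$.*

*(b) Let $F$ be of this form, in units where $\beta=1$. In the thermodynamic limit with any fixed $k$, we have $\sup_{\mathbf u}\|p-p_Q\|\to0$, with the same $Q$ as in Eq. (2).*

Hence no continuous $F$ both satisfies Eq. (8) and leaves the distribution unchanged when a second extensive layer is added. The critical OLM is always a counterexample.

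Part (a) is a counterpart, in the thermodynamic limit, of Yellott's characterisation of the Gumbel distribution by the Gibbs form of the choice probabilities [15]. Its condition is much stronger than convergence of maxima to the Gumbel distribution. It excludes all stretched exponentials with $\gamma\neq1$, and even the tails $x^ae^{-x}$ with $a\neq0$. This concerns the uniform statement (8): particular sub-systems may still be described by a Gibbs distribution in such environments.

## 5 Discussion

Ref. [1] associates two properties with efficient representations. One is a broad distribution of the coding cost. The other is invariance when details are added to the environment. Theorem 2 shows that, when the details come as further layers of extensive size, the two exclude each other: invariance holds exactly when the coding cost does not fluctuate on the scale $n$.

This can also be read as a capability of critical machines. Two environments with different $\Phi$ lead to different limiting distributions of $\log r^*/\tilde n$. An observer who knows the ranking of the states can therefore tell them apart with a number of independent observations of $s^*$ that does not grow with $n$. For fixed $\Delta\neq1$, no bounded number of observations suffices. The exponent in Eq. (7) is still that of Zipf's law, and all the information lies in the slow correction.

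Our results assume that all layers have the same energy scale, as in a system whose parts are all critical. They also require large layers. With layers of a fixed size and diverging depth the environment is an ordinary branching random walk, and Theorem 1 gives no information.

## Appendix A. The polynomials

For a positive, non-decreasing, differentiable function $f$ on $[0,\infty)$, define

$$
R_f(z)=\frac1{f(z)}\int_0^zf(y)\,dy=\int_0^z\exp\left(-\int_y^z\frac{f'}{f}\right)dy .
$$

If $f'/f\leq g'/g$, then $R_f\geq R_g$. If $f$ is log-concave, then $f(y+a)/f(z+a)\geq f(y)/f(z)$ for $0\leq y\leq z$ and $a\geq0$. Integrating this inequality, and then also using it at $y=0$, gives

$$
\frac{1}{f(z+a)}\int_a^{z+a}f\geq R_f(z),\qquad
R_f(z+a)\geq R_f(z)+R_f(a)\frac{f(0)}{f(z)}. \tag{A.1}
$$

In particular, $R_f$ is increasing when $f$ is log-concave.

Write $q_j=Q_j'/Q_j$, $\bar Q_j=Q_j/Q_j(0)$ and $\bar Q=\bar Q_1$.

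**Lemma A.** *Each $Q_j$ is positive, non-decreasing and log-concave on $(-\ell_j,\infty)$. On this interval $q_j$ does not increase when a layer is enlarged, and it does not decrease when a layer is appended. Moreover*

$$
0\leq q_j(x)\leq\frac1\ell+\frac1{x+\ell},\qquad x>-\ell. \tag{A.2}
$$

*Proof.* We have $q_k=0$, and for $j<k$

$$
q_j(x)=1/R_{Q_{j+1}}(x+\ell_j). \tag{A.3}
$$

Log-concavity and the two monotonicity properties follow by downward induction from the properties of $R$. For Eq. (A.2), take $f(x)=(x+\ell)e^{x/\ell}$. Its logarithmic derivative is the stated bound, and $R_f(z)=\ell z/(z+\ell)$. If $q_{j+1}\leq f'/f$, then

$$
q_j(x)\leq \frac1{R_f(x+\ell_j)}\leq\frac1{R_f(x+\ell)}=\frac{f'(x)}{f(x)}.\qquad\square
$$

Thus $q_j\leq2/\ell$ for $x\geq0$, and $q_j\leq3/\ell$ for $x\geq-\ell/2$. Note also that multiplying all the $\ell_i$ by $a$ turns $\bar Q_j(x)$ into $\bar Q_j(x/a)$.

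We now justify Eq. (5). Let $\Phi_j^{[k]}$ be the polynomial $\bar Q_j$ built with $\mu_1,\ldots,\mu_k$ in place of $\ell_1,\ldots,\ell_k$. By Eq. (2) its coefficients are non-negative. Lemma A then gives $|\Phi_j^{[k]}(z)|\leq e^{2|z|/\inf_i\mu_i}$ for complex $z$. It also shows that $\Phi_j^{[k]}(\rho)$ is non-decreasing in $k$ for $\rho\geq0$. By Vitali's theorem, $\Phi_j^{[k]}$ converges locally uniformly to an entire function as $k\to\infty$.

Let $\Phi_j$ denote this limit if $k=\infty$, and $\Phi_j^{[k]}$ otherwise. If $\eta=\max_{j\leq k}|m_j/(n\mu_j)-1|$, monotonicity and scaling give

$$
\Phi_1^{[k]}\!\left(\frac{\rho}{1+\eta}\right)\leq\bar Q(\tilde n\rho)\leq\Phi_1^{[k]}\!\left(\frac{\rho}{1-\eta}\right),\qquad\rho\geq0 .
$$

So Eq. (5) holds locally uniformly, with $\Phi=\Phi_1$. For $j<k$ and all real $\rho$,

$$
\Phi_j(\rho)=\frac{\int_0^{\rho+\mu_j}\Phi_{j+1}}{\int_0^{\mu_j}\Phi_{j+1}}. \tag{A.4}
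$$

Since $\Phi_{j+1}\geq1$ on $[0,\infty)$, the largest real zero of $\Phi_j$ is $-\mu_j$. Differentiating Eq. (A.4) repeatedly shows that $\Phi^{(j-1)}(\rho)$ is a positive multiple of $\Phi_j(\rho+\mu_1+\cdots+\mu_{j-1})$. This proves Eq. (6). It also shows that $\Phi$ is strictly increasing on $[0,\infty)$ for $k\geq2$, and that it is not a polynomial for $k=\infty$.

## Appendix B. Integrating out the layers

Set $X_{k+1}=0$. Let $Y_j=v+X_{j+1}$, with $v$ independent of $X_{j+1}$, and let $X_j$ be the maximum of $N_j=2^{m_j}$ independent copies of $Y_j$. Then $s^*$ maximises $u_s+V_s$, where the $V_s$ are independent copies of $X_1$. Define $b_j$ and $w_j$ by

$$
N_j\,\mathbb P\{Y_j>b_j+x\}=e^{-x}w_j(x),\qquad w_j(0)=1.
$$

Estimating $w_j$ one layer at a time would give errors that add up with the depth. We avoid this by comparing logarithmic derivatives, and by absorbing the error made at each layer into a small change in the size of that layer.

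Assume $\ell\geq16$ and put $\delta=(10+\log\ell)/\ell<1$. Let $Q_j^+$ and $q_j^+$ be defined with the sizes $(1+\delta)\ell_i$.

**Lemma B.** *For all $j\leq k$ and $x\geq-\ell/2$,*

$$
q_j^+(x)\leq\frac{w_j'(x)}{w_j(x)}\leq q_j(x). \tag{B.1}
$$

*In particular, $\bar Q_j(x/(1+\delta))\leq w_j(x)\leq\bar Q_j(x)$ for $x\geq0$.*

*Proof.* The second statement follows from the first by integration and scaling. For $j=k$ we have $b_k=\ell_k$ and $w_k=1$ on $[-\ell_k,\infty)$, so all three terms in Eq. (B.1) vanish.

Assume Eq. (B.1) for $j+1$. Write $w=w_{j+1}$, $X=X_{j+1}-b_{j+1}$ and $\lambda(y)=e^{-y}w(y)$. For $y\geq0$, Lemma A and the Bonferroni inequalities give

$$
1\leq w(y)\leq e^{2y/\ell}\leq e^{y/4},\qquad
\lambda(y)-\tfrac12\lambda(y)^2\leq\mathbb P\{X>y\}\leq\lambda(y).
$$

Because $v$ is exponential,

$$
\mathbb P\{Y_j>b_{j+1}+z\}=e^{-z}I(z),\qquad
I(z)=\mathbb E\min(e^z,e^X)=\int_{-\infty}^ze^y\,\mathbb P\{X>y\}\,dy .
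$$

The range $y<0$ contributes at most $1$ to $I$, and $\frac12\int_0^\infty e^{-y}w(y)^2dy\leq1$. Therefore, for $z\geq0$,

$$
\left|I(z)-\int_0^zw\right|\leq1,\qquad
\frac{w(z)}{1+\lambda(z)}\leq I'(z)\leq w(z). \tag{B.2}
$$

For $z\geq3$ we have $\lambda(z)I(z)\leq4e^{-z/2}\leq1$. Hence

$$
\frac{\int_1^zw}{w(z)}\leq\frac{I(z)}{I'(z)}\leq\frac{\int_0^zw+2}{w(z)} .
$$

By the induction hypothesis, for $0\leq y\leq z$,

$$
\frac{Q_{j+1}(y)}{Q_{j+1}(z)}\leq\frac{w(y)}{w(z)}\leq\frac{Q^+_{j+1}(y)}{Q^+_{j+1}(z)} .
$$

Insert these bounds in the previous display. Then apply the first inequality of (A.1) with $a=1$ on the left, and the second with $a=4$ on the right. Since $q^+_{j+1}\leq1/4$ on $[0,\infty)$, we have $R_{Q_{j+1}^+}(4)\geq4(1-e^{-1})>2$. We obtain

$$
R_{Q_{j+1}}(z-1)\leq\frac{I(z)}{I'(z)}\leq R_{Q^+_{j+1}}(z+4),\qquad z\geq3. \tag{B.3}
$$

It remains to locate $L_j=b_j-b_{j+1}$, the point where the non-increasing function $e^{\ell_j-z}I(z)$ equals $1$. At $z=\ell_j+1$ this function is at least $\ell_j/e>1$, by Eq. (B.2). At $z=(1+\delta)\ell_j-4\leq2\ell_j$ we have $I(z)\leq1+ze^{2z/\ell}\leq4\ell_je^{4\ell_j/\ell}$. The logarithm of the function is then at most

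$$
\ell_j\left[\frac{4+\log(4\ell_j)}{\ell_j}+\frac4\ell-\delta\right]
\leq\ell_j\left[\frac{8+\log(4\ell)}{\ell}-\delta\right]<0 .
$$

Thus

$$
\ell_j+1\leq L_j\leq(1+\delta)\ell_j-4. \tag{B.4}
$$

Finally, $w_j(x)$ is proportional to $I(x+L_j)$, and $x+L_j\geq3$ for $x\geq-\ell/2$. Eqs. (B.3) and (B.4) give

$$
R_{Q_{j+1}}(x+\ell_j)\leq\frac{w_j(x)}{w_j'(x)}\leq R_{Q^+_{j+1}}\big(x+(1+\delta)\ell_j\big).
$$

By Eq. (A.3), this is Eq. (B.1). $\square$

## Appendix C. From the tail to the optimum

The next lemma is a perturbation of the standard representation of a discrete distribution as the maximiser of independent Gumbel variables. It does not assume exponential energies. Put $K=2(\tilde n+\ell)$.

**Lemma C.** *Let $\ell\geq16$ and $1\leq T\leq\ell/2$. Let the $V_s$ be independent, with a common continuous distribution function $e^{-\Lambda}$. Suppose that, for some $b$ and some $\epsilon\leq1$,*

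$$
\left|\log\Lambda(b+x)+x-\log\bar Q(x)\right|\leq\epsilon,\qquad -T\leq x\leq2K. \tag{C.1}
$$

*Then, for every $\mathbf u$, the distribution $p$ of the maximiser of $u_s+V_s$ satisfies*

$$
\|p-p_Q\|\leq C\left(\epsilon+e^{-T}+\frac{T+n/m}{m}\right),
$$

*where $C$ is an absolute constant.*

*Proof.* Shift $\mathbf u$ so that $u_s=-c_s$, and let $\theta=\log\langle\bar Q(c)\rangle_0$. Since $1\leq\bar Q(c)\leq e^{2c/\ell}$,

$$
0\leq\theta\leq\log\sum_sp_0(s)^{1-2/\ell}\leq 2n/m .
$$

Call $s$ *remote* if $c_s>K$. For the other states, Eqs. (C.1) and (A.2) give

$$
e^{-\epsilon'}\leq\frac{\Lambda(b+\theta+y+c_s)}{p_Q(s)e^{-y}}\leq e^{\epsilon'}
\quad\text{for }|y|\leq T,\qquad \epsilon'=\epsilon+\frac{3(T+\theta)}{\ell}. \tag{C.2}
$$

We may assume $\epsilon'\leq1/2$, since otherwise the claim is trivial.

The variables $E_s=\Lambda(V_s)$ are independent standard exponentials. Let $G_s=\log(p_Q(s)/E_s)$, and let $\sigma$ maximise $G_s$. Then $\sigma$ has distribution $p_Q$, and $G_\sigma$ is a standard Gumbel variable. Put $y=G_\sigma-2\epsilon'$. We discard four events.

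1. The event $|y|>T$ has probability $O(e^{-T})$.
2. The event that $G_s\geq G_\sigma-3\epsilon'$ for some $s\neq\sigma$ has probability
$$
1-\sum_s\frac{p_Q(s)}{p_Q(s)+(1-p_Q(s))e^{3\epsilon'}}\leq3\epsilon'.
$$
3. The state $\sigma$ is remote with probability at most $2^ne^{-K/2}=e^{-\ell}$, because $p_Q(s)\leq e^{-c_s/2}$.
4. Some remote state has $V_s-c_s>b+\theta-T$ with probability at most
$$
2^n\Lambda(b+K-T)\leq2^ne^{1-(K-T)/2}\leq e^{1-T}.
$$

Outside these events, Eq. (C.2) gives $\Lambda(b+\theta+y+c_\sigma)>E_\sigma$. It also gives $\Lambda(b+\theta+y+c_s)<E_s$ for every other non-remote state. Since $\Lambda$ is non-increasing, $\sigma$ is the only state for which $V_s-c_s$ exceeds $b+\theta+y$. Hence the maximiser is $\sigma$. $\square$

*Proof of Theorem 1.* By increasing $C$ we may assume $\ell\geq16$. Take $T=\log\ell$ and $b=b_1$. With $\lambda(x)=e^{-x}w_1(x)$, we have

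$$
\Lambda(b+x)=-N_1\log\big(1-\lambda(x)/N_1\big).
$$

For $x\geq-T$ we have $\lambda(x)\leq\ell$, so $\Lambda(b+x)=\lambda(x)(1+O(\ell e^{-\ell}))$. By Lemmas A and B, $|\log(w_1/\bar Q)|$ is at most $3T/\ell$ on $[-T,0]$. On $[0,2K]$ it is at most $2\delta x/\ell\leq8\delta(1+n/m)$. So Eq. (C.1) holds with $\epsilon=O((1+n/m)\log m/m)$. If $\epsilon>1$ the theorem is trivial, and otherwise Lemma C applies. $\square$

## Appendix D. The thermodynamic limit

*Proof of Theorem 2.* By Theorem 1, $\|p-p_Q\|\to0$. By Fano's inequality, the entropies of $p$ and $p_Q$ differ by at most $\tilde n\|p-p_Q\|+\log2=o(n)$. We may therefore work with $p_Q$.

Since there are $2^n$ states, $p_0\{c_s>\tilde n+x\}\leq e^{-x}$. This gives the tightness of $c_s/\tilde n$ and the statement on the support of $\pi$. Together with $\bar Q(c)\leq e^{2c/\ell}$, it shows that $\bar Q(c_s)$ and $\bar Q(c_s)c_s/\tilde n$ are uniformly integrable under $p_0$. Eq. (5) then gives the convergence to $\pi^*$, the convergence of the mean, and

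$$
\|p_Q-p_0\|=\frac12\left\langle\left|\frac{\bar Q(c)}{\langle\bar Q(c)\rangle_0}-1\right|\right\rangle_0\to\|\pi^*-\pi\|.
$$

Also $-\log p_Q(s)=c_s-\log\bar Q(c_s)+\log\langle\bar Q(c)\rangle_0$, and the last two terms have bounded averages under $p_Q$. This proves (a).

For $k\geq2$ the function $\Phi$ is strictly increasing on $[0,1]$. Hence $\pi^*=\pi$ exactly when $\pi$ is a point mass. In every other case $\rho$ and $\Phi(\rho)$ have positive covariance under $\pi$, so $\int\rho\,d\pi^*>\int\rho\,d\pi$. This proves (b).

The measures $\pi$ and $\pi^*$ determine the continuous function $\Phi$ on the support of $\pi$, up to a constant factor. An infinite support in $[0,1]$ has an accumulation point. Since $\Phi$ is entire and $\Phi(0)=1$, it is then determined everywhere. Its degree gives $k$, and Eq. (6) was proved in Appendix A. $\square$

*Proof of Proposition 3.* Let $b_j+D_j$ be the value of $X_j$ along the optimal path. Then $v_*^{(j)}=D_j+L_j-D_{j+1}$ for $j<k$, and $L_j/\tilde n\to\mu_j$ by Eq. (B.4).

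Sum Eq. (C.2) over the non-remote states, and bound the remote ones as in item 4 above. This shows that $\max_s(V_s-c_s)-b_1-\theta$ converges to a Gumbel variable. Since $\theta$ is bounded, $(D_1-c_{s^*})/\tilde n\to0$ in probability.

Given $s^*$ and $D_1,\ldots,D_j$, the remaining subtree is conditioned only on the value of its maximum $X_j$. Its best branch is distributed as a pair $(v,X_{j+1})$ conditioned on the sum. As $v$ is exponential, the conditional distribution function of $D_{j+1}$ is $J(y)/J(D_j+L_j)$ for $y\leq D_j+L_j$. Here, in the notation of Appendix B,

$$
J(y)=\mathbb E\,[e^X;X\leq y]=I(y)-I'(y).
$$

By Eq. (B.2), $J(y)=\int_0^yw_{j+1}+O(1)$ for $0\leq y=O(n)$. By Lemma B, $w_{j+1}(\tilde n\rho)\to\Phi_{j+1}(\rho)$ locally uniformly.

It follows that $(D_j/\tilde n)_{j\leq k}$ converges to a Markov chain $(d_j)$ with $d_1=\rho$. Given $d_j$, the variable $d_{j+1}$ has density proportional to $\Phi_{j+1}$ on $[0,d_j+\mu_j]$. By Eq. (A.4), this density is a constant times $\Phi_{j+1}(d_{j+1})/\Phi_j(d_j)$. The product over $j$ telescopes, and $\Phi_k=1$. So, given $\rho$, the vector $(d_2,\ldots,d_k)$ is uniform on its range. The volume-preserving substitution $y_j=d_j+\mu_j-d_{j+1}$ maps this range onto the stated polytope. $\square$

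## Appendix E. General distributions

We use three standard facts about a locally bounded, measurable, slowly varying function [16]. The ratio $A(ax)/A(x)$ tends to $1$ uniformly for $a$ in compact subsets of $(0,\infty)$. Moreover $\log A(x)=o(\log x)$, and $\int_0^xA\sim xA(x)$.

### E.1 Exponential tails with a slowly varying factor

We prove Theorem 4(b). Its case $k=1$ also gives the "if" part of (a).

Define $X_j$ and $Y_j$ as in Appendix B, now with $v$ drawn from $F$. We claim that there are constants $b_j$, depending on $n$, such that for every fixed $B$

$$
N_j\,\mathbb P\{Y_j>b_j+x\}=(1+o(1))\,e^{-x}\bar Q_j(x)\quad\text{uniformly for }-B\leq x\leq Bn. \tag{E.1}
$$

For $j=k$ this holds with $b_k=\ell_k+\log A(n)$.

Assume the claim for $j+1$. Put $X=X_{j+1}-b_{j+1}$ and $W(y)=e^y\,\mathbb P\{X>y\}$. Then $W$ is bounded on $(-\infty,Bn]$, uniformly in $n$, and $W=\bar Q_{j+1}+o(1)$ uniformly on $[\log n,Bn]$. For $\ell_j/2\leq z\leq Bn$ and a small fixed $\eta>0$, we split $\mathbb P\{v+X>z\}$ into three parts.

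The part with $X\leq0$ is at most $1-F(z)=O(e^{-z}A(n))$.

The part with $0<X\leq z-\eta n$ equals

$$
(1+o(1))\,e^{-z}A(n)\,\mathbb E\,[e^X;\,0<X\leq z-\eta n]
=(1+o(1))\,e^{-z}A(n)\left[\int_0^{z-\eta n}W+O(1)\right].
$$

In the part with $X>z-\eta n$ we must have $X>z-\hat v$, where $\hat v=\min(\max(v,0),\eta n)$. This part is therefore at most a constant times

$$
e^{-z}\,\mathbb E\,e^{\hat v}=e^{-z}\left(1+\int_0^{\eta n}A\right)=O\big(e^{-z}\eta nA(n)\big).
$$

Since $\int_0^z\bar Q_{j+1}$ is of order $n$, letting $n\to\infty$ and then $\eta\to0$ gives

$$
\mathbb P\{Y_j>b_{j+1}+z\}=(1+o(1))\,e^{-z}A(n)\int_0^z\bar Q_{j+1},
$$

uniformly in $z$. Now choose

$$
b_j=b_{j+1}+\ell_j+\log\left(A(n)\int_0^{\ell_j}\bar Q_{j+1}\right).
$$

The last term is $O(\log n)$. A shift of this size in the upper limit changes the integral by a factor $1+o(1)$, so Eq. (E.1) follows for $j$.

For every fixed $T$, Eq. (E.1) with $j=1$ gives Eq. (C.1) with $\epsilon=o(1)$. Applying Lemma C and then letting $T\to\infty$ completes the proof. $\square$

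### E.2 The converse

Assume Eq. (8), with $n=m$. Let $M_N$ and $M'_N$ denote independent maxima of $N$ draws from $F$. Give one state the value $u=h/\beta_m$, give $i<2^m$ states the value $0$, and send all other values to $-\infty$. Then

$$
\mathbb P\{M_{2^m}+h/\beta_m>M'_{i2^m}\}=\frac{1}{1+ie^{-h}}+o(1), \tag{E.2}
$$

uniformly in $h$ and $i$.

*Step 1: maxima converge to the Gumbel distribution.* Fix $h$ and put $\phi_m(x)=F(x+h/\beta_m)^{2^m}$. The left side of Eq. (E.2) is the $i$th moment of $\phi_m(M_{2^m})\in[0,1]$. So this variable converges in distribution to $\xi^{\exp(-h)}$, with $\xi$ uniform on $[0,1]$.

Choose $a_m$ with $F(a_m)^{2^m}=1/e$. Since $\phi_m$ is non-decreasing, $\phi_m(a_m)$ is a $1/e$ quantile of $\phi_m(M_{2^m})$. It therefore converges to $\exp(-e^{-h})$. As $h$ is arbitrary, $G_m=\beta_m(M_{2^m}-a_m)$ converges to a standard Gumbel variable.

*Step 2: the centring is linear.* Take $i=2^j$ for any sequence $0\leq j=j(m)<m$, and replace $h$ by $h+j\log2$. Eq. (E.2) says that $\alpha G'_{m+j}+d-G_m$ converges to the logistic distribution, where

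$$
\alpha=\beta_m/\beta_{m+j},\qquad d=\beta_m(a_{m+j}-a_m)-j\log2 .
$$

The logistic distribution is that of the difference $G'-G$ of two independent standard Gumbel variables. By tightness, $\alpha$ and $d$ are bounded. At any limit point, comparing variances gives $\alpha=1$, and comparing means then gives $d=0$. Hence

$$
\beta_m(a_{m+j}-a_m)=j\log2+o(1)\quad\text{uniformly for }0\leq j<m. \tag{E.3}
$$

*Step 3: the temperature converges.* Let $m\leq m'\leq5m/4$ and $j=\lfloor m/2\rfloor$. By Eq. (E.3), both $\beta_m(a_{m'+j}-a_{m'})$ and $\beta_{m'}(a_{m'+j}-a_{m'})$ equal $j\log2+o(1)$. So $\beta_{m'}/\beta_m=1+o(1/m)$, uniformly in $m'$. Chaining this estimate along a geometrically growing sequence gives $\beta_m=\beta+o(1/m)$ for some $\beta\in(0,\infty)$.

*Step 4: the tail.* Choose units with $\beta=1$, and put $A(x)=e^x(1-F(x))$. Eq. (E.3) becomes $a_{m+j}-a_m=j\log2+o(1)$, uniformly for $j<m$. In particular $a_m\sim m\log2$. By Step 1, $2^m(1-F(a_m+h))\to e^{-h}$ locally uniformly in $h$. Therefore

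$$
\log A(x)=a_m-m\log2+o(1),\qquad a_m\leq x\leq a_{m+1}.
$$

The right side changes by $o(1)$ when $m$ is replaced by $m+j$ with $j<m$. Hence $A(y)/A(x)\to1$ uniformly for $x\leq y\leq3x/2$, and $A$ is slowly varying. $\square$
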